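\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\textbf{Convergent Upper and Lower Bounds for Linear Time-Varying Games with a Convex Lipschitz Cost}}
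\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs convergent upper and lower bounds for the value of a zero-sum linear time-varying game with compact convex control sets and a convex Lipschitz terminal cost. Liu, Manzie, and Dower bounded this value using trajectories and hyperplanes. Their upper bound and tightness results require that the minimising player can cancel the opposing input. That requirement is removed here by letting the trajectories branch and the hyperplanes merge. Given an initial state, one convex program on at most $N$ branches yields globally valid bounds whose gap at that state is $O(\sqrt{\ell/\ln N})$, where $\ell$ is the dimension of the maximiser's input. There is also a lower bound with $N$ hyperplanes whose error at that state is $O(1/\sqrt{\ln N})$, whatever the value of $\ell$. The constants involve only the Lipschitz constant of the cost and the integrated diameters of the input sets, propagated to the terminal time. They do not involve the state dimension. In the worst case over such games, the two estimates are optimal up to absolute factors among bounds that use the cost, respectively, near $N$ points or through $N$ affine minorants.
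\end{abstract}

\section{Introduction}

The value function of a differential game records what each player can guarantee against the other. Its level sets describe robust reachable sets, so an approximation is most useful when it is known to lie on one side of the value. The value solves a Hamilton-Jacobi (HJ) equation \cite{ES}, but a grid for this equation grows exponentially with the number of states.

For linear dynamics and convex data, several alternatives to a state grid are available. Pontryagin's alternating sets can be approximated with error estimates \cite{Pol}. Krasovskii's stochastic program maximin expresses the value through conditional means of a random costate, and is evaluated by repeated convexification in the costate space \cite{KK}. A related martingale formula appears in \cite{CR}. These methods still manipulate convex sets or functions in the dimension of the state. For separated Lipschitz dynamics with convex velocity sets, time discretisation converges at first order, with a constant that depends on the Lipschitz data \cite{BW}. In discrete time, min-max problems can be posed on a tree of disturbances \cite{SM} or bracketed by dual dynamic programming \cite{GTW,ZS}. Recent dimension-free estimates for deterministic dual dynamic programming \cite{BGLM} and for random scenario trees \cite{PP} have exponents that grow with the number of stages.

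The closest work is that of Liu, Manzie, and Dower \cite{LMD}, who treat the continuous-time linear time-varying (LTV) game directly. Their upper bound is a distance to the convex hull of finitely many trajectories, and their lower bound is a maximum of hyperplanes. The upper bound needs a Minkowski difference of the two input sets to be non-empty at all times \cite[Assumption 3]{LMD}. If this difference also recovers the minimiser's input set \cite[Assumption 4]{LMD}, the bounds meet along optimal trajectories \cite[Cor.~2]{LMD}. Together, these conditions reduce the game to a single-player problem. They fail, for instance, whenever the disturbance can vary in a direction in which the control cannot. No relation between accuracy and the number of trajectories or hyperplanes is given there.

In this paper, both conditions are removed and such a relation is determined. Let the terminal cost be convex and $L$-Lipschitz, and let $\ell$ be the dimension of the maximiser's input. Let $R_1,R_2>0$ bound the time integrals of the diameters of the minimiser's and maximiser's input sets, propagated to the terminal time, and put $\varrho=\max\{1,R_1/R_2\}$. The following hold for each initial state and each $N\geq2$.
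\begin{enumerate}[(i)]
\item At most $N$ branching trajectories and $N$ merging hyperplanes give global upper and lower bounds. At the initial state, and along every branch with a positive multiplier, they differ by at most $6LR_2\sqrt{\ell/\ln N}$ (Theorem \ref{thm:tight}). Any part of the disturbance that can be cancelled exactly may be left out of $R_2$, and the zero gap of \cite{LMD} is recovered as a special case.
\item There is a global lower bound with at most $N$ hyperplanes whose error at the initial state is at most $8L\min\{R_1,R_2\}\sqrt{\ln(1+\varrho)/\ln N}$ (Theorem \ref{thm:sparse}). No dimension enters this estimate.
\item With the square roots capped at one, both estimates are attained up to absolute factors by games with smooth coefficients and sufficiently many states. This applies to every upper bound that uses the cost only near $N$ points, and to every lower bound that uses it only through $N$ affine minorants (Theorem \ref{thm:sharp}).
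\end{enumerate}
Accuracy $\epsilon$ therefore needs $N$ exponential in $\epsilon^{-2}$ in the worst case, but no growth of $N$ with the state dimension. Faster rates are possible if constants may depend on that dimension or on the time regularity of the data, as in \cite{Pol,BW}.

Two constructions drive the proofs. The first is a causal encoder that tracks every disturbance by one of $N$ signals. It combines extremal shift with a guide \cite{KS} and an ellipsoidal energy estimate of the kind used in set-membership estimation \cite{BR}. The second replaces a costate martingale, as in \cite{KK,CR}, by a random subtree. It uses Maurey's sampling method \cite{Pis} and the martingale variation estimate of \cite{AM}. Late sampling errors are averaged at all earlier nodes, so the number of children per node need not grow with the accuracy.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} proves the bounds and their rates. Sections \ref{sec:reach} and \ref{sec:alg} treat reachability and computation. Section \ref{sec:ex} gives the examples that establish optimality.

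\section*{Notation}

The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$. A prime denotes transposition, $\I_n$ is the identity matrix, and $\partial g$ is the convex subdifferential. The Minkowski sum is $\oplus$, and $Y\ominus Z\doteq\{c\mid \{c\}\oplus Z\subseteq Y\}$. When a point is chosen from a non-empty compact convex set that depends on parameters with closed graph, the point of least norm is meant. This choice is Borel measurable.

\section{Preliminaries}\label{sec:prelim}

Fix $T>0$ and consider
\begin{equation}\label{eq:sys}
\dot\xi(s)=A(s)\xi(s)+B(s)u(s)+E(s)d(s),\quad\text{a.e. }s\in(t,T),\qquad \xi(t)=x\in\R^n,
\end{equation}
in which $A$, $B$, and $E$ are continuous on $[0,T]$. Players I and II use measurable controls with values in the non-empty compact convex sets $\U\subset\R^m$ and $\D\subset\R^\ell$. The sets of these controls are $\sU[t,T]$ and $\sD[t,T]$, and the solution of \eqref{eq:sys} is $\xi^{u,d}_{t,x}$. The state-transition matrix of $A$ from time $s$ to time $T$ is denoted by $\Phi(s)$.

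A strategy maps controls of the opponent to controls of the player. It is non-anticipative if, for every $s$, inputs that agree a.e.\ on $[t,s]$ have outputs that agree a.e.\ on $[t,s]$. Below, $\alpha$ and $\delta$ range over the non-anticipative strategies of players I and II. The value for a terminal cost $g$ is
\begin{equation}\label{eq:value}
v(t,x)\doteq\sup_\delta\inf_{u}g\big(\xi^{u,\delta[u]}_{t,x}(T)\big),
\end{equation}
and is written $v_g$ when the cost varies. The following is assumed throughout.

\begin{assumption}\label{as:g}
The cost $g:\R^n\to\R$ is convex and $L$-Lipschitz, with $L>0$.
\end{assumption}

Isaacs' condition holds because the inputs enter \eqref{eq:sys} separately. The next result is therefore a case of \cite[Thm 3.1, Cor.~4.2]{ES}. The boundedness required there is obtained by truncation, since trajectories from a bounded set remain bounded.

\begin{theorem}\label{thm:ES}
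Let Assumption \ref{as:g} hold. For $0\leq t\leq\tau\leq T$ and $x\in\R^n$,
\[
\text{(a)}\quad v(t,x)=\sup_\delta\inf_u v\big(\tau,\xi^{u,\delta[u]}_{t,x}(\tau)\big),\qquad
\text{(b)}\quad v(t,x)=\inf_\alpha\sup_d g\big(\xi^{\alpha[d],d}_{t,x}(T)\big).
\]
\end{theorem}

A convex combination of strategies of player I is again a strategy, so (b) shows that $v(t,\cdot)$ is convex. Using the same controls from two initial states gives
\begin{equation}\label{eq:lip}
v(t,x)\leq v(t,y)+L\norm{\Phi(t)(x-y)}.
\end{equation}

\subsection{Residual Disturbances}

Let $F:[0,T]\to\R^{n\times\ell}$ be continuous. It represents the part of the disturbance that player I does not cancel. Define the compact convex, possibly empty, set
\begin{equation}\label{eq:W}
\W(s)\doteq\big(B(s)\U\oplus(-F(s)\D)\big)\ominus(-E(s)\D).
\end{equation}

\begin{definition}
The matrix $F$ is exact if $\W(s)\oplus(-E(s)\D)=B(s)\U\oplus(-F(s)\D)$ for all $s$.
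\end{definition}

\begin{remark}\label{rem:F}
The choice $F=E$ gives $\W(s)=B(s)\U$ and is exact for every game. Exactness thus places no restriction on \eqref{eq:sys}. The choice $F=0$ gives the trimmed set of \cite{LMD}, and is exact precisely when Assumptions 3 and 4 of that paper hold.
\end{remark}

Put $G(s)\doteq\Phi(s)F(s)$ and $\rho_2(s)\doteq\diam G(s)\D$. For exact $F$, also put $\rho_1(s)\doteq\diam\Phi(s)\W(s)$. Let $R_1$ and $R_2$ be any numbers with
\begin{equation}\label{eq:R}
\int_0^T\rho_1(s)\,ds\leq R_1,\qquad \int_0^T\rho_2(s)\,ds\leq R_2.
\end{equation}
Define
\[
h(s,p)\doteq\min_{u\in\U}\max_{d\in\D}\ip{p}{\Phi(s)(B(s)u+E(s)d)}.
\]
If $F$ is exact, minimising $\ip{\Phi(s)'p}{\cdot}$ over both sides of the defining identity gives
\begin{equation}\label{eq:h}
h(s,p)=\min_{\omega\in\W(s)}\ip{p}{\Phi(s)\omega}+\max_{d\in\D}\ip{p}{G(s)d}.
\end{equation}
In particular, $\W$ and $\rho_1$ are then continuous.

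\subsection{Trees}

\begin{definition}
A tree is a finite set $\cI$ of branches with equivalence relations $\sim_s$, $s\in[0,T]$. The relations become finer as $s$ increases, are constant on each interval $[s_{k-1},s_k)$ of some finite partition of $[0,T]$, and end with equality at $s=T$. A family of functions $(f_i)_{i\in\cI}$ is adapted if $f_i(s)=f_j(s)$ whenever $i\sim_s j$.
\end{definition}

Given a probability vector $\pi$ on $\cI$, the mean is denoted by $\Ex$ and the conditional mean over the classes of $\sim_s$ by $\Ex_s$. Branches of zero weight are discarded when these means are formed.

\section{Main Results}\label{sec:main}

An upper bound is first built from a tree of trajectories, and a lower bound from a tree of hyperplanes. The two are then linked by convex duality, and finally the lower bound is thinned. For an integer $N\geq2$, let
\begin{equation}\label{eq:eps}
\epsilon_N\doteq R_2\min\Big\{1,\,6\sqrt{\ell/\ln N}\Big\}.
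\end{equation}

\subsection{Upper-bounding the Value Function}

The following lemma replaces all disturbances by finitely many, in a causal manner. The tree does not depend on the cost, the initial state, or the input of player I.

\begin{lemma}\label{lem:track}
For every $N\geq2$, there are a tree $\cI$ with at most $N$ branches, an adapted family $d_i\in\sD[0,T]$, and a surjective map $\iota:\sD[0,T]\to\cI$ such that, for all $t\in[0,T]$:
\begin{enumerate}[(a)]
\item if $d=\tilde d$ a.e.\ on $[0,t]$, then $\iota(d)\sim_t\iota(\tilde d)$;
\item $\big\lVert\int_t^TG(s)(d(s)-d_{\iota(d)}(s))\,ds\big\rVert\leq\epsilon_N$ for every $d\in\sD[0,T]$.
\end{enumerate}
If $R_2=0$, one branch suffices.
\end{lemma}

\begin{proof}
The norm in (b) never exceeds $R_2$, which settles the case $R_2=0$. Otherwise, put
\[
M\doteq\log_9N,\qquad r\doteq R_2\sqrt{\ell/M},\qquad\kappa\doteq2r/\sqrt M .
\]

\emph{Step 1: sampling times.} Let $\Pi(s)$ be the orthogonal projector onto the range of $G(s)$. It has trace at most $\ell$, and is measurable as the limit of $G(G'G+\eta\I_\ell)^{-1}G'$ for $\eta\downarrow0$. Start from $S(0)=\I_n$ and integrate
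\[
\dot S(s)=\frac{R_2}{r^2}\rho_2(s)\Pi(s).
\]
Whenever $S$ has the eigenvalue $2$ at a time before $T$, call that time $t_j$, choose a corresponding unit eigenvector $\nu_j$, and reset $S$ to $S-\nu_j\nu_j'$. Simultaneous resets are performed one after another. Thus $\I_n\preceq S\preceq2\I_n$ throughout. The integration adds at most $M$ to the trace and each reset removes $1$, so the number $J$ of resets satisfies $J\leq M$. None of this depends on the disturbance.

\emph{Step 2: the encoder.} Let $\beta(s,o)$ maximise $\ip{o}{G(s)\,\cdot\,}$ over $\D$. Given $d\in\sD[0,T]$, start from $o(0)=y(0)=0$. Between resets, let
\[
\dot o=0,\qquad\dot y=G(s)\big(d(s)-\beta(s,o)\big).
\]
At reset $j$, write
\begin{equation}\label{eq:round}
a_j\doteq\ip{\nu_j}{y}=\kappa i_j+\zeta_j,\qquad i_j\in\mathbb Z,\quad-\kappa/2\leq\zeta_j<\kappa/2,
\end{equation}
and replace $(o,y)$ by $(o+\kappa i_j\nu_j,\,y-\kappa i_j\nu_j)$.

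Set $\iota(d)\doteq(i_1,\ldots,i_J)$ and let $\cI$ be the range of $\iota$. Two words are related by $\sim_s$ if they agree at all $j$ with $t_j\leq s$. Define
\[
d_i(s)\doteq\beta\Big(s,\,\kappa\sum_{j:\,t_j\leq s}i_j\nu_j\Big).
\]
This family is adapted and (a) holds. The sum $e\doteq o+y$ is unaffected by resets, so
\[
e(t)=\int_0^tG(s)\big(d(s)-d_{\iota(d)}(s)\big)\,ds.
\]

\emph{Step 3: an energy estimate.} Put $w\doteq S^{-1}y$. Between resets, $\dot y$ lies in the range of $\Pi$ and $\norm{\dot y}\leq\rho_2$. Hence, almost everywhere,
\[
\frac{d}{ds}\,y'S^{-1}y=2\ip{w}{\dot y}-w'\dot Sw
\leq\rho_2\Big(2\norm{\Pi w}-\frac{R_2}{r^2}\norm{\Pi w}^2\Big)\leq\frac{r^2\rho_2}{R_2}.
\]
At reset $j$, the eigenvalue of $S$ along $\nu_j$ changes from $2$ to $1$, and the coordinate of $y$ along $\nu_j$ changes from $a_j$ to $\zeta_j$. The energy therefore changes by $\zeta_j^2-a_j^2/2$. Since $y'S^{-1}y\geq\norm y^2/2$, at every time
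\begin{equation}\label{eq:energy}
\norm y^2+\sum a_j^2\leq2r^2+2\sum\zeta_j^2,\qquad\sum\zeta_j^2\leq J\kappa^2/4\leq r^2,
\end{equation}
in which the sums run over the resets performed so far.

\emph{Step 4: the tracking error.} Between resets, the choice of $\beta$ gives
\[
\frac{d}{ds}\big(\norm e^2-\norm y^2\big)=2\ip{o}{\dot y}\leq0.
\]
At reset $j$, the same difference increases by $a_j^2-\zeta_j^2$. By \eqref{eq:energy},
\[
\norm e^2\leq\norm y^2+\sum(a_j^2-\zeta_j^2)\leq2r^2+\sum\zeta_j^2\leq3r^2.
\]
Thus $\norm{e(T)-e(t)}\leq2\sqrt3\,r$. As $12\ln9<36$, assertion (b) follows.

\emph{Step 5: the number of words.} By \eqref{eq:energy}, $\sum a_j^2\leq4r^2$. Every $i\in\cI$ therefore satisfies
\begin{equation}\label{eq:l1}
\sum_{j=1}^J|i_j|\leq\frac{2r\sqrt J}{\kappa}+\frac J2\leq\frac{3M}2.
\end{equation}
The number of integer vectors satisfying \eqref{eq:l1} is at most
\[
2^{3M/2}\sum_{i\in\mathbb Z^J}2^{-\sum_j|i_j|}=2^{3M/2}3^J\leq9^M=N.\qedhere
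\]
\end{proof}

Fix this tree and a state $x_0$. For an adapted family of measurable controls with $\omega_i(s)\in\W(s)$, let
\begin{equation}\label{eq:branch}
\dot\xi_i=A\xi_i+\omega_i+Fd_i,\qquad\xi_i(0)=x_0,\qquad\gamma\doteq\max_{i\in\cI}g(\xi_i(T)).
\end{equation}
The family $(\xi_i)$ is adapted. With $\Omega(t)\doteq\conv\{\xi_i(t)\mid i\in\cI\}$, define
\begin{equation}\label{eq:upper}
\bar v(t,x)\doteq\gamma+L\epsilon_N+L\min_{y\in\Omega(t)}\norm{\Phi(t)(x-y)}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:g} hold. For any continuous $F$ and any adapted measurable controls $\omega_i(s)\in\W(s)$, the function \eqref{eq:upper} satisfies $v\leq\bar v$ on $[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
By convexity of $v(t,\cdot)$ and \eqref{eq:lip}, it suffices to prove $v(t,\xi_i(t))\leq\gamma+L\epsilon_N$ for each $i$ and $t$. Let player II use $d\in\sD[t,T]$. Player I builds a control $u$ together with a virtual disturbance $\tilde d\in\sD[0,T]$. On $[0,t]$, let $\tilde d$ agree with a fixed element of $\iota^{-1}(i)$.

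Suppose that $\tilde d$ has been built on $[0,\sigma]$ and that $\sim_s$ is constant on $[\sigma,\tau)$. By Lemma \ref{lem:track}(a), all continuations of $\tilde d$ are mapped into one class of $\sim_\sigma$. Let $\omega$ be the control shared by this class on $[\sigma,\tau)$. By \eqref{eq:W}, a pair $(u(s),\tilde d(s))\in\U\times\D$ can be chosen measurably on this interval so that
\[
B(s)u(s)+E(s)d(s)=\omega(s)+F(s)\tilde d(s).
\]
Finitely many such steps define a non-anticipative strategy $\alpha[d]=u$.

Let $j\doteq\iota(\tilde d)$. Then $j\sim_t i$, so $\xi_j(t)=\xi_i(t)$, and the control $\omega$ used above is $\omega_j$. The trajectory $\xi$ of \eqref{eq:sys} from $(t,\xi_i(t))$ thus satisfies
\[
\xi(T)-\xi_j(T)=\int_t^TG(s)\big(\tilde d(s)-d_j(s)\big)\,ds.
\]
Lemma \ref{lem:track}(b) gives $g(\xi(T))\leq\gamma+L\epsilon_N$, and Theorem \ref{thm:ES}(b) completes the proof.
\end{proof}

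\subsection{Lower-bounding the Value Function}

The lower bound is a finite form of the stochastic program construction of \cite{KK}.

\begin{definition}
A hyperplane tree consists of a tree, a probability vector $\pi$ on it and, for each branch of positive weight, an affine minorant $\ip{p_i}{\cdot}+c_i\leq g$.
\end{definition}

Assumption \ref{as:g} implies $\norm{p_i}\leq L$. Regarding $p$ and $c$ as random variables, put
\begin{equation}\label{eq:pq}
p(t)\doteq\Ex_tp,\qquad q(t)\doteq\Ex_t\Big[c+\int_t^Th(s,p(s))\,ds\Big],
\end{equation}
and define
\begin{equation}\label{eq:lower}
\underline v_i(t,x)\doteq\ip{p_i(t)}{\Phi(t)x}+q_i(t),\qquad
\underline v(t,x)\doteq\max_{i:\,\pi_i>0}\underline v_i(t,x).
\end{equation}
Between branching times, the costate $\Phi(t)'p_i(t)$ and the offset $q_i(t)$ follow the hyperplane dynamics of \cite{LMD}. When a branching time is crossed backwards, the hyperplanes of each class merge into their weighted mean.

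\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:g} hold. Every hyperplane tree gives $\underline v\leq v$ on $[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
The claim holds at $T$. Suppose it holds at $\tau$ and that $\sim_s$ is constant on $[t,\tau)$. Fix $i$ with $\pi_i>0$. The function
\[
f(y)\doteq\ip{p_i(t)}{\Phi(\tau)y}+(\Ex_tq(\tau))_i
\]
is an average of the functions $\underline v_j(\tau,y)$, so $f\leq v(\tau,\cdot)$. Let player II use the open-loop control that maximises $\ip{p_i(t)}{\Phi(s)E(s)d}$ at each $s\in[t,\tau)$. For every $u$,
\[
f\big(\xi^{u,d}_{t,x}(\tau)\big)\geq\ip{p_i(t)}{\Phi(t)x}+\int_t^\tau h(s,p_i(t))\,ds+(\Ex_tq(\tau))_i=\underline v_i(t,x).
\]
Theorem \ref{thm:ES}(a) gives the claim at $t$. Backward induction over the partition finishes the proof.
\end{proof}

\subsection{Tightness of the Bounds}

On the tree of Lemma \ref{lem:track}, consider the convex program
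\begin{equation}\label{eq:prog}
\gamma_N(x_0)\doteq\min\Big\{\max_{i\in\cI}g(\xi_i(T))\;\Big|\;(\omega_i)\text{ adapted and measurable},\ \omega_i(s)\in\W(s)\Big\},
\end{equation}
with $\xi_i$ as in \eqref{eq:branch}. Call a feasible $\omega$, a probability vector $\pi$, and slopes $p$ an \emph{extremal triple} if, whenever $\pi_i>0$,
\begin{equation}\label{eq:pmp}
g(\xi_i(T))=\gamma,\qquad p_i\in\partial g(\xi_i(T)),\qquad
\omega_i(s)\in\argmin_{\omega\in\W(s)}\ip{p_i(s)}{\Phi(s)\omega}\quad\text{a.e.}
\end{equation}
An extremal triple defines a hyperplane tree through $c_i\doteq\gamma-\ip{p_i}{\xi_i(T)}$.

\begin{theorem}\label{thm:tight}
Let Assumption \ref{as:g} hold, let $F$ be exact (for example, $F=E$), and let $N\geq2$.
\begin{enumerate}[(a)]
\item For every $x_0$, the minimum in \eqref{eq:prog} is attained, and each minimiser belongs to an extremal triple.
\item For every extremal triple, every $i$ with $\pi_i>0$, and every $t\in[0,T]$,
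\[
\gamma\leq\underline v(t,\xi_i(t))\leq v(t,\xi_i(t))\leq\bar v(t,\xi_i(t))=\gamma+L\epsilon_N.
\]
\item For all $x\in\R^n$, with one and the same tree,
\[
0\leq v(0,x)-\gamma_N(x)\leq LR_2\min\Big\{1,\,6\sqrt{\ell/\ln N}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Assertion (a).} For each interval $[s_{k-1},s_k)$ of the tree and each class $C$ on it, introduce the variable
\begin{equation}\label{eq:z}
z_{k,C}\doteq\int_{s_{k-1}}^{s_k}\Phi(s)\omega_i(s)\,ds\in P_k\doteq\int_{s_{k-1}}^{s_k}\Phi(s)\W(s)\,ds,\qquad i\in C.
\end{equation}
These variables range independently over the Aumann integrals $P_k$, which are non-empty, compact, and convex. Each $\xi_i(T)$ is affine in $z$, so a minimiser exists.

At a minimiser, some subgradient of the objective defines a linear function that is minimised at the same point of the feasible set. By the subdifferential rules for a finite maximum and an affine composition, this function equals $\sum_i\pi_i\ip{p_i}{\xi_i(T)}$ up to a constant, where $\pi$ and $p$ satisfy the first two conditions of \eqref{eq:pmp}. Hence $\omega$ minimises
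\[
\int_0^T\Ex\ip{p}{\Phi(s)\omega(s)}\,ds=\int_0^T\Ex\ip{p(s)}{\Phi(s)\omega(s)}\,ds
\]
among adapted controls. Pointwise minimisation on each class of positive weight yields an adapted measurable control. The third condition of \eqref{eq:pmp} follows.

\underline{Assertion (b).} The families $\xi$, $\omega$, and $d$ are adapted, and
\[
\xi_i(T)-\Phi(t)\xi_i(t)=\int_t^T\big(\Phi(s)\omega_i(s)+G(s)d_i(s)\big)\,ds.
\]
Substituting into \eqref{eq:pq}--\eqref{eq:lower} and using $\Ex_t\Ex_s=\Ex_t$ for $s\geq t$ gives
\[
\underline v_i(t,\xi_i(t))=\gamma+\Big(\Ex_t\int_t^T\big[h(s,p(s))-\ip{p(s)}{\Phi(s)\omega(s)+G(s)d(s)}\big]\,ds\Big)_i.
\]
The integrand is non-negative by \eqref{eq:h} and \eqref{eq:pmp}, which proves the first inequality. The next two are Theorems \ref{thm:lower} and \ref{thm:upper}. The equality holds because $\xi_i(t)\in\Omega(t)$.

\underline{Assertion (c)} follows from (a) and (b) with $x_0=x$ and $t=0$.
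\end{proof}

\begin{remark}
With $F=0$ and $R_2=0$, the tree has one branch and $\epsilon_N=0$. Under Assumptions 3 and 4 of \cite{LMD}, Theorem \ref{thm:tight}(b) is then the coincidence result \cite[Cor.~2(b)]{LMD}. Bounds from several initial states can be combined by minima and maxima. By the proof of Theorem \ref{thm:upper}, their trajectories can also be pooled in one convex hull, using the largest $\gamma$. For $F=0$, this recovers \cite[Thm 3]{LMD}.
\end{remark}

\subsection{Reducing the Number of Hyperplanes}

The dependence on $\ell$ can be removed from the lower bound. In this subsection, $F$ is exact, $R_1,R_2>0$, and
\[
R\doteq\min\{R_1,R_2\},\qquad\varrho\doteq R_1/R=\max\{1,R_1/R_2\}.
\]
For fixed $x_0$, define the \emph{score} of a hyperplane tree by
\begin{equation}\label{eq:score}
\cJ\doteq\Ex\big[\ip{p}{\Phi(0)x_0}+c\big]+\int_0^T\Ex h(s,p(s))\,ds.
\end{equation}
It is the mean of the numbers $\underline v_i(0,x_0)$, so $\cJ\leq\underline v(0,x_0)$.

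\begin{lemma}\label{lem:sample}
Let a hyperplane tree have score $\cJ$. For all integers $K\geq1$ and $b\geq2$, there is a hyperplane tree with $b^K$ branches and score at least
\[
\cJ-\frac{2L}{\sqrt K}\Big(R+\frac{R_1}{\sqrt{b-1}}\Big).
\]
There is also one with a single branch and score at least $\cJ-LR$.
\end{lemma}

\begin{proof}
If $X$ and $Y$ are bounded random vectors with $\Ex[Y\mid X]=X$, then
\begin{equation}\label{eq:jensen}
-\rho_1(s)\,\Ex\norm{Y-X}\leq\Ex h(s,Y)-\Ex h(s,X)\leq\rho_2(s)\,\Ex\norm{Y-X}.
\end{equation}
Indeed, up to linear functions of $p$, the first term in \eqref{eq:h} is concave and $\rho_1(s)$-Lipschitz, and the second is convex and $\rho_2(s)$-Lipschitz. Linear functions have the same mean at $X$ and $Y$. Each side of \eqref{eq:jensen} follows by applying Jensen's inequality to one term and the Lipschitz bound to the other.

\emph{Step 1: one branch.} If $R=R_2$, take the minorant with coefficients $(\Ex p,\Ex c)$. If $R=R_1$, draw $(p_i,c_i)$ according to $\pi$. Both $\Ex\norm{p(s)-\Ex p}$ and $\Ex\norm{p-p(s)}$ are at most $L$. By \eqref{eq:jensen}, the expected loss of score is at most $LR$ in either case.

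\emph{Step 2: freezing the slopes.} Choose $0=\tau_0<\cdots<\tau_K=T$ so that $\rho_1/R_1+\rho_2/R_2$ has integral at most $2/K$ on each interval. Put $m_0\doteq\Ex p$ and, for $k\geq1$,
\[
m_k\doteq p(\tau_k),\qquad\sigma_k^2\doteq\Ex\norm{m_k-m_{k-1}}^2.
\]
Martingale increments are orthogonal, so $\sum_k\sigma_k^2\leq L^2$. For the same reason, $\Ex\norm{p(s)-m_{k-1}}$ and $\Ex\norm{m_k-p(s)}$ are at most $\sigma_k$ when $s\in[\tau_{k-1},\tau_k)$.

Let $k^*\doteq k-1$ if $R_2\leq R_1$, and $k^*\doteq k$ otherwise. Replace $p(s)$ by $m_{k^*}$ on the $k$th interval in \eqref{eq:score}. By \eqref{eq:jensen}, the integral decreases by at most
\begin{equation}\label{eq:loss1}
\frac{2R}K\sum_{k=1}^K\sigma_k\leq\frac{2LR}{\sqrt K}.
\end{equation}

\emph{Step 3: sampling.} Label the complete $b$-ary tree of depth $K$ at random, as follows. The root has label $\cI$. The children of a node of depth $k-1$ receive independent classes of $\sim_{\tau_k}$, drawn from $\pi$ conditioned on the parent's label. Each leaf is then labelled by a branch, and inherits its affine minorant.

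Give the leaves equal weights. On $[\tau_{k-1},\tau_k)$, relate two leaves if they have the same ancestor at depth $k^*$. Every outcome is a hyperplane tree, and the first term of \eqref{eq:score} is unchanged in expectation.

For a node $w$ of depth $k$, let $m(w)$ be the conditional mean of $p$ on its label, and let $\hat m(w)$ be the mean slope of the leaves below it. Then $m(w)$ has the law of $m_k$, while $\hat m(w)$ is the slope used by the new tree. Writing $w'_-$ for the parent of $w'$,
\[
\hat m(w)-m(w)=\sum_{j=k+1}^Kb^{k-j}\sum_{\substack{w'\text{ below }w\\ \text{at depth }j}}\big(m(w')-m(w'_-)\big).
\]
Given all labels of depth less than $j$, the $b^{j-k}$ increments at depth $j$ are independent and centred. Each has unconditional second moment $\sigma_j^2$. Thus, with means taken over the sampling, $\Ex[\hat m(w)\mid m(w)]=m(w)$ and
\[
\eta_k^2\doteq\Ex\norm{\hat m(w)-m(w)}^2=\sum_{j=k+1}^Kb^{k-j}\sigma_j^2,\qquad
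\sum_{k=0}^K\eta_k^2\leq\frac{L^2}{b-1}.
\]
By the left side of \eqref{eq:jensen}, the further expected loss of score is at most
\[
\frac{2R_1}K\sum_{k=1}^K\eta_{k^*}\leq\frac{2LR_1}{\sqrt{K(b-1)}}.
\]
Adding \eqref{eq:loss1} bounds the total expected loss, and some outcome does at least as well.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let Assumption \ref{as:g} hold, let $F$ be exact, and let $R_1,R_2>0$. For every $x_0$ and $N\geq2$, there is a hyperplane tree with at most $N$ branches such that
\[
0\leq v(0,x_0)-\underline v(0,x_0)\leq8L\min\{R_1,R_2\}\min\bigg\{1,\sqrt{\frac{\ln(1+\varrho)}{\ln N}}\bigg\}.
\]
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:tight}(b) shows that an extremal triple has score at least $\gamma$. Applying that theorem with arbitrarily many branches gives hyperplane trees with scores arbitrarily close to $v(0,x_0)$. It therefore suffices to show that the loss in Lemma \ref{lem:sample} can be made strictly smaller than the stated bound.

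Take $b\doteq1+\lceil\varrho^2\rceil$, so that $R_1/\sqrt{b-1}\leq R$ and $\ln b<2\ln(1+\varrho)$. If $N\geq b$, take $K\doteq\lfloor\ln N/\ln b\rfloor\geq\ln N/(2\ln b)$. The loss is at most
\[
4LR/\sqrt K<8LR\sqrt{\ln(1+\varrho)/\ln N},
\]
and the square root is at most one because $N\geq b\geq1+\varrho$. If $N<b$, the stated bound exceeds $LR$, so a single branch suffices.
\end{proof}

\section{Application: Reachability Analysis}\label{sec:reach}

For $c\in\R$, let $\mathcal R(t;c)\doteq\{x\mid v(t,x)\leq c\}$. By Theorem \ref{thm:ES}(b), these are the states from which player I can enforce $g(\xi(T))\leq c+\eta$ for every $\eta>0$. From every other state, \eqref{eq:value} gives player II a strategy that enforces $g(\xi(T))>c$. Both regions can now be approximated without a condition on the relative strength of the players.

\begin{corollary}
Let Assumption \ref{as:g} hold and let $F$ be exact. For all $t\in[0,T]$ and $c\in\R$,
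\[
\{x\mid\bar v(t,x)\leq c\}\subseteq\mathcal R(t;c)\subseteq\{x\mid\underline v(t,x)\leq c\}.
\]
Moreover, for every $N\geq2$,
\[
\mathcal R(0;c-L\epsilon_N)\subseteq\{\gamma_N\leq c-L\epsilon_N\}\subseteq\mathcal R(0;c)\subseteq\{\gamma_N\leq c\}\subseteq\mathcal R(0;c+L\epsilon_N).
\]
\end{corollary}

\begin{proof}
The first chain follows from Theorems \ref{thm:upper} and \ref{thm:lower}, and the second from Theorem \ref{thm:tight}(c).
\end{proof}

\section{An Algorithmic Procedure}\label{sec:alg}

The bounds of Theorem \ref{thm:tight} can be computed as follows. Integration and rounding errors are not analysed here.
\begin{enumerate}
\item Integrate $\Phi$ and $S$ to obtain the at most $\log_9N$ pairs $(t_j,\nu_j)$.
\item List the integer words satisfying \eqref{eq:l1}, and keep those in the range of $\iota$. For a fixed word, each $a_j$ is affine in $d$, so \eqref{eq:round} makes this a feasibility problem with $2J$ linear inequalities on $\sD[0,T]$.
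\item Solve \eqref{eq:prog} in the variables \eqref{eq:z}, and retain the multipliers $\pi$ and $p$.
\item Evaluate \eqref{eq:upper} by a quadratic program in at most $N$ convex weights, and \eqref{eq:lower} as a maximum of at most $N$ affine functions.
\end{enumerate}

If the upper bound is needed only at $t=0$, the test in step 2 may be skipped. Step 5 in the proof of Lemma \ref{lem:track} counts all listed words, and surjectivity of $\iota$ matters only for $t>0$. Theorems \ref{thm:upper} and \ref{thm:lower} do not require optimality, so stopping step 3 at a feasible point does not affect the validity of the bounds.

In the variables \eqref{eq:z}, the feasible set has diameter at most $\sqrt NR_1$ and the objective is $L\sqrt{J+1}$-Lipschitz. The projected subgradient method reaches accuracy $\eta$ in $O(1+(\text{diameter}\times\text{Lipschitz constant}/\eta)^2)$ steps \cite[Sec.~3.2]{Nes}. It therefore finds $\gamma_N(x_0)$ to within $\eta$ in $O(1+N(J+1)(LR_1/\eta)^2)$ steps. Each step uses at most $N$ values of $g$, one subgradient, and $J+1$ projections onto the sets $P_k$. The state dimension enters only through the cost of these operations and of vector arithmetic.

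\section{Worst-Case Examples}\label{sec:ex}

Two families of games show that the estimates of Section \ref{sec:main} have the correct order in all their parameters. Here $F=E$, and $R$ and $\varrho$ are as before.

\begin{theorem}\label{thm:sharp}
Let $N\geq2$ and $L,R_1,R_2>0$.
\begin{enumerate}[(a)]
\item For every $\ell\geq1$, there is a game with smooth coefficients and $\D\subset\R^\ell$ that satisfies Assumption \ref{as:g} and \eqref{eq:R} and has the following property. For any $N$ points, some convex $L$-Lipschitz cost $\tilde g$ agrees with $g$ near each of them, and yet
\[
v_{\tilde g}(0,0)-v_g(0,0)\geq\frac{LR_2}{12}\min\Big\{1,\sqrt{\ell/\ln N}\Big\}.
\]
\item There is a game with smooth coefficients that satisfies Assumption \ref{as:g} and \eqref{eq:R} and in which every maximum $g_N$ of at most $N$ affine minorants of $g$ satisfies
\[
v_g(0,0)-v_{g_N}(0,0)\geq\frac{LR}{1100}\min\bigg\{1,\sqrt{\frac{\ln(1+\varrho)}{\ln N}}\bigg\}.
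\]
\end{enumerate}
\end{theorem}

The bound \eqref{eq:upper} is valid for every convex $L$-Lipschitz cost with the same values at the points $\xi_i(T)$, so (a) applies to it. Theorem \ref{thm:lower}, used with the cost $g_N=\underline v(T,\cdot)$, gives $\underline v\leq v_{g_N}$, so (b) applies to \eqref{eq:lower}. It applies equally to any lower bound for $v_{g_N}$, such as an HJ viscosity subsolution with terminal data $g_N$.

\begin{proof}
In both examples, $A=0$ and the state consists of $K$ blocks of equal size. Let $I_k$ embed the $k$th block in $\R^n$. Let $\varphi\geq0$ be smooth, supported in $[0,1]$, and of integral one.

\underline{Assertion (a).} Put $K\doteq\lfloor8\ln N/\ell\rfloor+1$, $n\doteq K\ell$, $T\doteq K$, and $a\doteq R_2/(2K\sqrt\ell)$. Take
\[
B=0,\qquad\D=[-1,1]^\ell,\qquad E(s)=a\sum_{k=1}^K\varphi(s-k+1)I_k.
\]
Then $\int\rho_2=R_2$, and the terminal states reachable from the origin form the cube $[-a,a]^n$. Let $r\doteq a\sqrt n=R_2/(2\sqrt K)$ and $g(x)\doteq L\max\{0,\norm x-r\}$, so that $v_g(0,0)=0$.

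Given $x_1,\ldots,x_N$, draw $p$ uniformly from $\{\pm n^{-1/2}\}^n$. For $x_i\neq0$, Hoeffding's inequality bounds the probability that $\ip{p}{x_i}\geq\norm{x_i}/2$ by $e^{-n/8}<1/N$. Hence some $p$ satisfies $\ip{p}{x_i}<\norm{x_i}/2$ for every non-zero $x_i$. It follows that $L(\ip{p}{x_i}-r/2)<g(x_i)$ for all $i$, including those with $x_i=0$. The cost
\[
\tilde g(x)\doteq\max\{g(x),\,L(\ip{p}{x}-r/2)\}
\]
therefore agrees with $g$ near each $x_i$. Player II can reach $rp$, so $v_{\tilde g}(0,0)\geq Lr/2=LR_2/(4\sqrt K)$. The assertion follows from $K\leq9\max\{1,\ln N/\ell\}$.

\underline{Assertion (b).} Put
\[
b\doteq\lfloor(81\varrho)^2\rfloor\geq9^4,\quad K\doteq\lceil4\ln N/\ln b\rceil,\quad a\doteq\frac R{162K},\quad n\doteq Kb,\quad T\doteq2K.
\]
Let $\U\doteq\{u\in[-1,1]^b\mid\sum_ju_j=0\}$, let $\D$ be the probability simplex in $\R^b$, and take
\[
B(s)=a\sum_{k=1}^K\varphi(s-2k+2)I_k,\quad E(s)=a\sum_{k=1}^K\varphi(s-2k+1)I_k,\quad
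g(x)=\frac L{\sqrt K}\sum_{k=1}^K\max_jx^k_j,
\]
where $x^k$ is the $k$th block. The cost is convex and $L$-Lipschitz. Also, $\int\rho_1\leq2\sqrt b\,aK\leq\varrho R=R_1$ and $\int\rho_2=\sqrt2\,aK\leq R_2$.

The game has $K$ rounds. In round $k$, player I fixes an averaged input $u^k\in\U$, and then player II fixes $d^k\in\D$. Starting from the origin, the $k$th terminal block is $a(u^k+d^k)$. Some coordinate of $u^k$ is non-negative, and player II can put all mass on it. Thus
\begin{equation}\label{eq:vg}
v_g(0,0)\geq La\sqrt K.
\end{equation}

The cost $g$ is the support function of $(L/\sqrt K)\D^K$. The $i$th affine piece of $g_N$ therefore has a non-positive intercept and a slope $(L/\sqrt K)(\theta_i^1,\ldots,\theta_i^K)$ with $\theta_i^k\in\D$. Player I treats the pieces as experts and uses exponential weights \cite{CL}.

In round $k$, give piece $i$ the weight $b^{X_i^1+\cdots+X_i^{k-1}}$, where the $X_i^k$ are defined below. Let $Z_k$ be the total weight, and let $\bar\theta$ be the weighted mean of the $\theta_i^k$. The set $H\doteq\{j\mid\bar\theta_j>8/b\}$ has fewer than $b/8$ elements. Player I chooses $u_j^k=-1$ for $j\in H$, and $u_j^k=|H|/(b-|H|)\leq1/7$ otherwise. This input belongs to $\U$ and depends only on earlier rounds. For any reply $d^k$,
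\[
\ip{\theta_i^k}{u^k+d^k}\leq\frac17+X_i^k,\qquad X_i^k\doteq\sum_{j\notin H}\theta^k_{i,j}d_j^k\in[0,1].
\]
The weighted mean of the $X_i^k$ is $\sum_{j\notin H}\bar\theta_jd_j^k\leq8/b$. Since $b^X\leq1+(b-1)X$ on $[0,1]$, it follows that $Z_{k+1}\leq9Z_k$. As $Z_1\leq N$, every $i$ satisfies
\[
\sum_{k=1}^KX_i^k\leq\frac{\ln N+K\ln9}{\ln b}\leq\frac K2.
\]
Theorem \ref{thm:ES}(b) now gives
\begin{equation}\label{eq:vgN}
v_{g_N}(0,0)\leq\tfrac9{14}La\sqrt K.
\end{equation}
By \eqref{eq:vg} and \eqref{eq:vgN}, the gap is at least $La\sqrt K/3=LR/(486\sqrt K)$. Finally, $b\geq1+\varrho$ implies $K\leq5\max\{1,\ln N/\ln(1+\varrho)\}$, and $486\sqrt5<1100$.
\end{proof}

\begin{remark}
In example (b), the trimmed set of \cite{LMD} is empty whenever player II is active, so the upper bound of that paper is unavailable. Each of its hyperplanes arises from a single affine minorant, and so is at most the right side of \eqref{eq:vgN} at $(0,0)$. Its lower bound therefore stays at least $La\sqrt K/3$ below the value there, however many hyperplanes are used. Merging the hyperplanes is what restores convergence.
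\end{remark}

\section{Conclusion}

Branching trajectories and merging hyperplanes were shown to bound the value of every LTV game with continuous coefficients, compact convex control sets, and a convex Lipschitz terminal cost. At a prescribed initial state, the errors decay at rates that do not depend on the state dimension. These rates are optimal in the worst case, up to absolute factors, for the two kinds of information about the cost considered in Theorem \ref{thm:sharp}. Under the cancellation conditions of \cite{LMD}, the gap vanishes and the coincidence result of that work is recovered. The optimal rates for a fixed state dimension, or under a prescribed modulus of continuity of the coefficients, are not determined here.

\begin{thebibliography}{99}\small
\bibitem{ES} L.~C. Evans and P.~E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, pp.~773--797, 1984.
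\bibitem{Pol} E.~S. Polovinkin, G.~E. Ivanov, M.~V. Balashov, R.~V. Konstantinov, and A.~V. Khorev, ``An algorithm for the numerical solution of linear differential games,'' \emph{Sb. Math.}, vol.~192, pp.~1515--1542, 2001.
\bibitem{KK} A.~N. Krasovskii and N.~N. Krasovskii, \emph{Control under Lack of Information}. Birkh\"auser, 1995.
\bibitem{CR} P.~Cardaliaguet and C.~Rainer, ``On a continuous-time game with incomplete information,'' \emph{Math. Oper. Res.}, vol.~34, 2009.
\bibitem{BW} O.~Bokanowski and X.~Warin, ``Representation results and error estimates for differential games with applications using neural networks,'' arXiv:2402.02792, 2024.
\bibitem{SM} P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~43, 1998.
\bibitem{GTW} A.~Georghiou, A.~Tsoukalas, and W.~Wiesemann, ``Robust dual dynamic programming,'' \emph{Oper. Res.}, vol.~67, 2019.
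\bibitem{ZS} S.~Zhang and X.~A. Sun, ``On distributionally robust multistage convex optimization: New algorithms and complexity analysis,'' arXiv:2010.06759, 2020.
\bibitem{BGLM} P.~Barros, V.~Guigues, J.~Liang, and R.~D.~C. Monteiro, ``Dimension-free complexity guarantees for dual dynamic programming,'' arXiv:2606.10203, 2026.
\bibitem{PP} G.~Ch. Pflug and A.~Pichler, ``Approximation of multistage stochastic processes,'' arXiv:2611.35763, 2026.
\bibitem{LMD} V.~Liu, C.~Manzie, and P.~M. Dower, ``Upper and lower bounds for a class of constrained linear time-varying games,'' arXiv:2503.08310, 2025.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{BR} D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~16, 1971.
\bibitem{Pis} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
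\bibitem{AM} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\end{thebibliography}
\end{document}
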